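# Optimal Collective Matrix Completion on Arbitrary Entity–Relationship Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery, from random entries, of a family of matrices that share rank-$R$ factors. Gunasekar, Yamada, Yin and Chang stated that atomic norm minimization succeeds on bipartite entity–relationship graphs with order $n_kR\log^2N$ observations per entity type, where $n_k$ is the size of the type and $N=\sum_kn_k$. We show that their hypotheses need a correction, and we prove the corrected statement on every graph, with one logarithm and weaker sampling conditions. Our main result is a second estimator, built from semidefinite programs, that also dispenses with joint incoherence. For incoherent factors with comparable covariances, it needs $O(n_kR\log N)$ observations per type and $O(R^2\log^2N)$ per view. The constants depend neither on the graph nor on the singular values. A lower bound shows that the per-type rate is optimal on every graph.

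## 1 Introduction

Relational data often consist of several matrices, or *views*, each linking two of $K$ entity types. In the joint low rank model of Singh and Gordon [2], type $k$ has a factor $U_k\in\mathbb R^{n_k\times R}$, and the view linking $k$ and $l$ is $U_kU_l^\top$. An entity has $R$ parameters, however many views it appears in. One therefore hopes that about $R\log N$ observations per entity, spread over all of its views, will suffice.

Gunasekar et al. [1] took up this question for the convex estimator of Bouchard et al. [3]. Three obstacles separate their Theorem 1 from the desired rate.

(a) It has a second logarithm. It also assumes a bipartite graph, and the need for this is left open in [1].

(b) It uses a joint incoherence parameter $\mu_1$, which hides a dependence on the graph. For equal-sized types on a $d$-regular graph, $\mu_1R\ge(K/d)^2$.

(c) Its proof uses a description of the subdifferential that is not valid in general.

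Our contributions are as follows.

(i) We give instances that meet every hypothesis of [1] and that no estimator can recover (Proposition 2). After correcting the model subspace, we remove the second logarithm and the bipartite assumption for the same estimator (Theorem 1).

(ii) We give an estimator whose guarantee involves no $\mu_1$ and no condition on subgradients (Theorem 2). Its hypotheses can be checked on the factors.

(iii) We prove a matching lower bound on every graph (Proposition 3).

For one $n\times n$ matrix, the line of work [4–9] culminated in the optimal rate $\mu nR\log n$, due to Hariri [10] and Yan et al. [11]. These are the closest results to ours besides [1]. They need every entry to be observable, so they do not apply to the block matrix of a general graph. Applied to each view separately, they lose a factor equal to the degree. Alaya and Klopp [12] bound the estimation error for views that share one entity type. Zheng et al. [13] align overlapping submatrices that are each estimated first. In our regime a single view may contain far fewer observations than rows.

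## 2 Collective–Matrix Structure

### 2.1 Basic Notations

We write $\|A\|_2$, $\|A\|_F$ and $\|A\|_{2,\infty}$ for the spectral norm, the Frobenius norm and the largest Euclidean row norm. For a square matrix $A$, put $\bar A=I-A$. We use the factorization norm
$$\tau(Z)=\min_{Z=A\Phi^\top}\|A\|_F\|\Phi\|_{2,\infty}=\min\Big\{\tfrac12\big(\operatorname{tr}W+\max_jW'_{jj}\big):\begin{pmatrix}W&Z\\Z^\top&W'\end{pmatrix}\succeq0\Big\}.$$
Throughout, $N\ge3$ and $\beta\ge1$, and $c_0$ is a sufficiently large absolute constant.

### 2.2 Collective–Matrix Representation

Let $\mathcal G$ be a simple graph on the $K$ types, with no isolated vertex. Its edges $k\sim l$ are the views. Put $m_k=\sum_{l\sim k}n_l$ and $m=\max_km_k$.

A *collective matrix* is a symmetric $N\times N$ matrix $X$ whose block $X[k,l]$ vanishes unless $k\sim l$. These matrices form a space $\mathfrak X$ with the Frobenius inner product. An *entry* $e=\{i,j\}$ of a view has basis element $B_e=(e_ie_j^\top+e_je_i^\top)/\sqrt2$ and coordinate $X_e=\langle X,B_e\rangle$. Orthogonal complements are taken in $\mathfrak X$.

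The *entity matrix* $X_{(k)}\in\mathbb R^{n_k\times m_k}$ concatenates the blocks $X[k,l]$ for $l\sim k$. Thus $\|X\|_F^2=\sum_k\|X_{(k)}\|_F^2$. If $L$ is block diagonal, $L_{\partial k}$ is the block diagonal matrix with blocks $L_l$, $l\sim k$. If $\Phi$ has row blocks $\Phi_l$, then $\Phi_{\partial k}$ stacks those with $l\sim k$.

### 2.3 Atomic Norm

The atomic norm of [1, 3] is
$$\|X\|_{\mathscr A}=\min\{\operatorname{tr}Z:\ Z\succeq0,\ Z=X\text{ on the views}\}.$$
It is finite, convex and positively homogeneous on every graph, although it need not be even. Its subdifferential is
$$\partial\|X\|_{\mathscr A}=\{E\in\mathfrak X:\ E\preceq I,\ \langle E,X\rangle=\|X\|_{\mathscr A}\}.$$
In the normalization of [1], the sign matrix is $2E$.

## 3 Convex Collective–Matrix Completion

The unknown is a fixed nonzero $M\in\mathfrak X$ with $M[k,l]=U_kU_l^\top$ for $k\sim l$, where $U_k\in\mathbb R^{n_k\times R}$. Let $\Pi_k$ and $P_k$ project onto the column and row spaces of $M_{(k)}$, and let $\Pi=\operatorname{diag}(\Pi_k)$. Since $M=\Pi M=M\Pi$, we have $P_k=P_k\Pi_{\partial k}$.

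### 3.1 Assumptions

**Assumption 1 (Sampling, as in [1]).** Budgets $|\Omega_k|$ with sum $2|\Omega|$ are given. We observe $M$ without noise at $|\Omega|$ independent draws. Each draw equals an entry $e$ of the view $k\sim l$ with probability $p_e/|\Omega|$, where
$$p_e=\frac{|\Omega_k|}{2n_km_k}+\frac{|\Omega_l|}{2n_lm_l}.$$

The expected number of draws in that view is $|\Omega_{kl}|=p_en_kn_l$. We write $P_\Omega$ for the orthogonal projection onto the observed entries.

The next two assumptions are alternatives: each theorem uses one of them. Call a subspace $T\subseteq\mathfrak X$ and a matrix $E\in\mathfrak X$ an *admissible pair* if
$$E+W\in\partial\|M\|_{\mathscr A}\quad\text{for all }W\in T^\perp\text{ with }\|W\|_2\le\tfrac12.\tag{1}$$

Every subgradient $E$ belongs to such a pair. Let $Q$ project onto the eigenvectors of $E$ with eigenvalue above $1/2$, and take $T^\perp=\{W\in\mathfrak X:WQ=0\}$. Then $E+W\preceq I$ in (1). An optimal $Z$ for $M$ has $\langle I-E,Z\rangle=0$, so $Z=QZ$ and $\langle W,M\rangle=\langle W,Z\rangle=0$. For one view and its usual sign matrix, this $T$ is the usual tangent space.

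**Assumption 2 (Incoherence of a subgradient).** There are $\mu_0\ge1$, $\mu_1$ and an admissible pair $(T,E)$ such that, for every entry $e$ of every view $k\sim l$,
$$\|P_TB_e\|_F^2\le\frac{\mu_0R}{m_k}+\frac{\mu_0R}{m_l},\qquad E_e^2\le\frac{\mu_1R}{N^2}.$$

These are the inequalities of [1]. There they are imposed on a particular $T$, whose admissibility is asserted by Lemma 1 and the proof of Lemma 4 of that paper. Since $1\le\|E\|_2\le m\max_{ij}|E_{ij}|$, they force $\mu_1R\ge(N/m)^2$.

**Assumption 3 (Incoherence of the factors).** There are $\mu,\kappa\ge1$ and a matrix $\Phi$ with $N$ rows such that, for all $k$,
$$\max_i(\Pi_k)_{ii}\le\frac{\mu R}{n_k},\qquad\|\Phi_k\|_2^2\le\kappa n_k,\qquad m_kP_k\preceq\Phi_{\partial k}\Phi_{\partial k}^\top.$$

The first condition is standard incoherence. The other two only define $\kappa$, which measures how evenly the views share the latent space.

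**Proposition 1.** *The last two conditions hold in each of the following cases.*

*(a) $\kappa=\max_{k\sim l}m_k/n_l$, with $M$ arbitrary. In particular, $\kappa=1$ for a single view.*

*(b) Some $\Sigma\succ0$ satisfies $U_k^\top U_k\preceq\kappa n_k\Sigma$ and $\sum_{l\sim k}U_l^\top U_l\succeq m_k\Sigma$ for all $k$.*

*Proof.* For (a), take $\Phi=\operatorname{diag}(\sqrt{\kappa n_l}\,I_{n_l})$. For (b), take $\Phi_k=U_k\Sigma^{-1/2}$. The range of $\Phi_{\partial k}$ contains that of $P_k$, and $\Phi_{\partial k}^\top\Phi_{\partial k}\succeq m_kI$. ∎

Case (b) allows rank-deficient views and an arbitrarily ill-conditioned $\Sigma$. For example, let the rows of all factors be i.i.d. nondegenerate centered Gaussians, with $n_k\ge c_0(R+\log N)$. Standard concentration then gives $\kappa=3$ and $\mu R=O(R+\log N)$ with high probability, on every graph.

### 3.2 Atomic Norm Minimization

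The estimator analyzed in [1] is
$$\min_{X\in\mathfrak X}\|X\|_{\mathscr A}\quad\text{subject to}\quad P_\Omega X=P_\Omega M.\tag{2}$$
Some addition to the hypotheses of [1], such as (1), is unavoidable.

**Proposition 2.** *On a fixed connected bipartite graph, for arbitrarily large $N$, there are collective matrices $M^+\ne M^-$ and budgets that satisfy all hypotheses of [1, Theorem 1], with $R\le4$ and $\mu_0,\mu_1=O(1)$. Every estimator fails on one of the two with probability at least $1/2-o(1)$. Both also satisfy Assumption 3 with $\mu=1$ and $\kappa=12$.*

The proof is in Appendix E.

## 4 Main Results

### 4.1 Consistency under the Noise–Free Model

**Theorem 1.** *Let $\mathcal G$ be any graph, and let Assumptions 1 and 2 hold. Suppose that*
$$|\Omega_k|\ge c_0\beta\max\Big\{\mu_0,\ \mu_1\frac{m_km}{N^2}\Big\}\,n_kR\log N\quad\text{for all }k.$$
*Then $M$ is the unique solution of (2) with probability at least $1-N^{-\beta}$.*

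Conditions (i)–(iii) of [1, Theorem 1] together imply $|\Omega_k|\gtrsim\beta\max\{\mu_0,\mu_1m_k/N\}n_kR\log^2N$. Theorem 1 is therefore strictly stronger wherever the admissibility asserted in [1] holds.

**Theorem 2.** *Let $\mathcal G$ be any graph, and let Assumptions 1 and 3 hold. Suppose that*

*(i) $|\Omega_k|\ge c_0\beta\kappa\mu\,n_kR\log N$ for every type $k$;*

*(ii) $|\Omega_{kl}|\ge c_0\beta\mu^2R^2\log^2N$ for every view $k\sim l$.*

*Then, with probability at least $1-N^{-\beta}$, the iterates of Algorithm 2 satisfy*
$$\|X^{(t)}-M\|_F\le2^{1-t}N^{10\beta}\|M\|_F\quad\text{for all }t\ge0.$$
*In particular, their limit is exactly $M$.*

Condition (ii) follows from (i) when $n_kn_l\ge2\mu R\min(m_k,m_l)\log N$. By Proposition 2, it cannot simply be deleted.

**Proposition 3.** *Let $\mathcal G$ be any graph, and let every $n_l/(\mu R)$ be an integer. Suppose that, for some $k$, the expected number of draws in $M_{(k)}$ is at most $\frac14\mu n_kR\log(n_k/\mu)$. Then every estimator fails with probability at least $\frac12(1-\sqrt{\mu/n_k})$ on some $M$ satisfying Assumption 3 with $\kappa=1$.*

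The proof is in Appendix F.

### 4.2 Algorithm

The algorithm is given $\mu R$, $\kappa$, $\beta$ and the budgets. It is not given $\Phi$. Put
$$\alpha_k=\frac{\mu R}{n_k},\quad\gamma_k=\frac{\kappa\mu R}{m_k},\quad D=\operatorname{diag}(m_kI_{n_k}),\quad\rho=N^{10\beta},\quad J=\lceil4\log_2\rho\rceil,\quad\eta=\frac1{100}.$$
For a seminorm $\varphi$, let $\operatorname{prox}_\varphi(y)$ minimize $\|y-z\|_F^2+\eta^2\varphi(z)^2$ over $z$.

Cut $J$ consecutive batches from the sample, with independent Poisson sizes of mean $|\Omega|/(2J)$. If they do not fit, the algorithm fails. Put $q_e=p_e/(2J)$.

**Algorithm 1 (Refinement).** The input is $X\in\mathfrak X$ and a batch containing $\omega_e$ copies of each entry $e$.

1. For each $k$, let $L_k$ minimize $\|\bar L_kX_{(k)}\|_F$ subject to $0\preceq L_k\preceq I$ and $(L_k)_{ii}\le\alpha_k$. Put $L=\operatorname{diag}(L_k)$.
2. For each $k$, let $S_k$ minimize $\|X_{(k)}\bar S_k\|_F$ subject to $0\preceq S_k\preceq I$, $(S_k)_{jj}\le\gamma_k$, and $\|S_k[l,l]\|_2\le\kappa n_l/m_k$ for $l\sim k$.
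3. Form $\tilde X=X+\sum_e(\omega_e/q_e)(M-X)_eB_e$.
4. Compute $\hat x=\operatorname{prox}_\varphi(\bar L\tilde X\bar L)$ in $\mathfrak X$, where
$$\varphi(Z)=(\kappa\mu R)^{-1/2}\min\{\tau(D^{1/2}Z'):\ Z'\in\mathbb R^{N\times N},\ Z'_{(k)}=(\bar LZ\bar L)_{(k)}\ \forall k\}.$$
5. For each $k$, put $y_k=\bar L_k\tilde X_{(k)}\bar S_kL_{\partial k}$ and $\hat x_k=\operatorname{prox}_{\varphi_k}(y_k)$, where
$$\varphi_k(Z)=\max\{\gamma_k^{-1/2}\tau(ZL_{\partial k}),\ \alpha_k^{-1/2}\tau(Z^\top)\}.$$
6. Let $C\in\mathbb R^{N\times N}$ vanish off the views and have $C_{(k)}=\tilde X_{(k)}L_{\partial k}-y_k+\hat x_k$. Return
$$X^+=\hat x+(I-L/2)C+C^\top(I-L/2).$$

**Algorithm 2 (Completion).** Draw $\vartheta$ uniformly from $[0,1]$. Let $X^{(0)}=0$, and let $\delta_0$ be the least integer power of two that is at least $\rho\|P_\Omega M\|_F$. At stage $t$, put $X=X^{(t)}$ and $\delta=2^{-t}\delta_0$.

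1. Let $\hat\Pi_k$ and $\hat P_k$ project onto the left and right singular vectors of $X_{(k)}$ with singular value at least $\rho^2\delta$. Among $Y\in\mathfrak X$ with $P_\Omega Y=P_\Omega M$, minimize
$$\hat r(Y)^2=\sum_k\|(I-\hat\Pi_k)Y_{(k)}(I-\hat P_k)\|_F^2.$$
If $\hat r(Y)\le\delta/\rho^2$, accept $X^{(t+1)}=Y$.
2. Otherwise, round each entry $X_{ij}$ in the views down to the lattice $\rho^2\delta(\mathbb Z+\vartheta)$. Apply Algorithm 1 with batches $1,\dots,J$ in turn to obtain $X^{(t+1)}$.

All stages use the same batches. A stage consists of singular value decompositions, one least squares problem, and $O(KJ)$ semidefinite programs of size polynomial in $N$. As with (2), we treat these as solved exactly. Ties are broken by a fixed rule.

### 4.3 Discussion and Directions for Future Work

Consider types of size $n\ge2d\mu R\log N$ on a $d$-regular graph. Up to constants, the numbers of observations per entity compare as follows.

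| Result | Observations per entity |
|---|---|
| Stated in [1], bipartite graphs | $\max\{\mu_0,\mu_1\}R\log^2N\ \ge\ (K/d)^2\log^2N$ |
| Each view separately [10, 11] | $d\mu R\log N$ |
| Theorem 1 | $\max\{\mu_0,\mu_1d^2/K^2\}R\log N$ |
| Theorem 2 | $\kappa\mu R\log N$, where $\kappa\le d$ |
| Lower bound | $\mu R\log(n/\mu)$ |

For bounded $\kappa$, $\mu$, $R$ and $d=\sqrt K$, both earlier rates lose a power of $K$, and Theorem 2 loses none.

Several questions remain. We do not claim that either of Assumptions 2 and 3 implies the other, and we do not know whether a single convex program attains Theorem 2. The lower bound matches (i) when $\kappa$ is bounded and $\log(n_k/\mu)\asymp\log N$. It does not show that the second logarithm in (ii) is needed. Noise is not treated, and the constants are not optimized.

## 5 Proofs

Theorem 1 rests on a dual certificate, built one draw at a time. For Theorem 2, we show that one refinement halves the expected error, and then that the same batches can serve at all scales. Both proofs use the following lemma. Lemmas 1–3 are proved in the appendices.

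**Lemma 1.** *Let $T\subseteq\mathfrak X$ be a fixed subspace with $p_e\ge40\beta\log N\,\|P_TB_e\|_F^2$ for all $e$. With probability at least $1-2N^{-3\beta}$, every $X\in T$ satisfies $\|X\|_F\le N^{3\beta}\|P_\Omega X\|_F$.*

### 5.1 Optimality of $M$

Suppose that $P_\Omega$ is injective on $T$, and that some $Y=P_\Omega Y$ satisfies
$$Y-E\in T^\perp,\qquad\|Y-E\|_2<\tfrac12.\tag{3}$$
Let $\Delta\neq0$ with $P_\Omega\Delta=0$. Then $P_{T^\perp}\Delta\ne0$. By (1), $Y+sP_{T^\perp}\Delta$ is a subgradient for small $s>0$. Hence
$$\|M+\Delta\|_{\mathscr A}\ge\|M\|_{\mathscr A}+s\|P_{T^\perp}\Delta\|_F^2>\|M\|_{\mathscr A}.$$
To prove Theorem 1, it remains to construct $Y$.

### 5.2 Constructing the Dual Certificate

We modify the golfing scheme of Gross [6] by capping each update. Progress is measured with a hyperbolic cosine potential, a device from Spencer's balancing games [14].

Put $\Lambda=\frac12c_0\beta\log N$, $\sigma=(\Lambda m)^{-1/2}$ and $\lambda=\Lambda/36$. Let $\pi_{ef}=\langle P_TB_e,B_f\rangle$. The hypotheses give $p_e\ge\Lambda\max\{\pi_{ee},\,mE_e^2,\,1/m\}$, so
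$$\pi_{ee}\le p_e/\Lambda,\qquad|E_e|\le\sigma\sqrt{p_e},\qquad\sigma/\sqrt{p_e}\le1/\Lambda.\tag{4}$$
There are at least $m$ entries, so $|\Omega|=\sum_ep_e\ge\Lambda$. Thus $h:=3\lambda/|\Omega|\le1/12$.

Start from $W_0=E$. Before draw $s$, put $z_f=\lambda(W_{s-1})_f/(\sigma\sqrt{p_f})$ and $\theta_f=\tanh z_f$ for every entry $f$. If draw $s$ is $e$, define
$$Y_s=\frac{3\sigma\theta_e}{\sqrt{p_e}}B_e,\qquad\Xi_s=Y_s-\mathbb E_{s-1}Y_s,\qquad W_s=W_{s-1}-\mathbb E_{s-1}Y_s-P_T\Xi_s.$$
Here $\mathbb E_{s-1}$ conditions on the earlier draws. With $W=W_{|\Omega|}$, summation gives
$$\sum_sY_s=E-W+\sum_sP_{T^\perp}\Xi_s.\tag{5}$$

*The residual $W$.* The increment $u_f$ of $z_f$ has conditional mean $-h\theta_f$. Its fluctuation is the centered version of $-3\lambda\theta_e\pi_{ef}/\sqrt{p_ep_f}$. Since $\pi_{ef}^2\le\pi_{ee}\pi_{ff}$, (4) gives $|u_f|\le1/4$.

The conditional variance $v_f$ of $u_f$ is at most $(3\lambda h/p_f)\sum_e\theta_e^2\pi_{ef}^2$. Using $\sum_e\pi_{ef}^2=\pi_{ff}$, we get
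$$v_f\le\frac h{12},\qquad\sum_fp_fv_f\le\frac h{12}\sum_ep_e\theta_e^2.$$
For $|u|\le1/2$ we have $\cosh(z+u)\le\cosh z+u\sinh z+u^2\cosh z$. Therefore
$$\mathbb E_{s-1}\cosh(z_f+u_f)\le\cosh z_f-h(1-h)\theta_f\sinh z_f+v_f\cosh z_f.$$

Let $V_{s-1}=\sum_fp_f(\cosh z_f-1)$. Because $\tanh z\sinh z\ge\cosh z-1$ and $\tanh^2z\le2(\cosh z-1)$,
$$\mathbb E_{s-1}V_s\le\Big(1-\frac{11h}{12}+\frac h{12}+\frac{2h}{12}\Big)V_{s-1}=\Big(1-\frac{2h}3\Big)V_{s-1}.$$
Hence $\mathbb EV_{|\Omega|}\le e^{-2\lambda}V_0$. Initially $|z_f|\le\lambda$, and always $z^2/2\le\cosh z-1\le e^{|z|}z^2/2$. It follows that
$$\mathbb E\|W\|_F^2\le e^{-\lambda}\|E\|_F^2\le N^2e^{-\lambda}.$$
The last step uses $|E_{ij}|\le1$, which holds because $E\preceq I$ has zero diagonal. By Markov's inequality, $\|W\|_F\le N^{-3\beta}/8$ except with probability $N^{-3\beta}$.

*The martingale.* By (4), $\|P_{T^\perp}\Xi_s\|_2\le\|\Xi_s\|_F\le6/\Lambda$. Moreover,
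$$\sum_s\mathbb E_{s-1}(P_{T^\perp}\Xi_s)^2\preceq9\sigma^2\sum_e(P_{T^\perp}B_e)^2\preceq9\sigma^2\sum_eB_e^2\preceq\frac9\Lambda I.$$
For the middle inequality, note that both sums are unchanged if $(B_e)$ is replaced by an orthonormal basis adapted to $T\oplus T^\perp$. By (A2) of Appendix A, $\|\sum_sP_{T^\perp}\Xi_s\|_2\le1/8$ except with probability $2Ne^{-\Lambda/1200}\le N^{-3\beta}$.

*The correction.* On the event of Lemma 1, there is $Y'=P_\Omega Y'$ with $P_TY'=P_TW$ and $\|Y'\|_F\le N^{3\beta}\|W\|_F\le1/8$. By (5), $Y=Y'+\sum_sY_s$ satisfies (3). The total failure probability is at most $4N^{-3\beta}\le N^{-\beta}$. This proves Theorem 1. ∎

### 5.3 Contraction of One Refinement

The current error may be concentrated on a few rows or views. We therefore need noise bounds that hold for arbitrary variances.

**Lemma 2.** *Let $H\in\mathfrak X$ have independent centered coordinates. Let $\mathcal K$ consist of those $Z\in\mathfrak X$ that agree on all blocks $k\sim l$ with some $Z'$ satisfying $\tau(D^{1/2}Z')\le1$. Then*
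$$\mathbb E\sup_{Z\in\mathcal K}\langle H,Z\rangle\le16\big(\mathbb E\|D^{-1/2}H\|_F^2\big)^{1/2}.$$

**Lemma 3.** *Let $H$ have independent, centered, square-integrable entries, and at most $N$ rows and $N$ columns. Let $L$ be a fixed symmetric matrix, $G=HL$ and $t_0^2=\mathbb E\|G\|_F^2$. There is a random $w\ge0$ with $\mathbb EN^w\le N^4$ such that, for all $Z$,*
$$|\langle G,Z\rangle|\le\sqrt{2w}\Big[(\mathbb E\|H\|_F^2)^{1/2}\tau(ZL)+\big(\sqrt{\log N}\,\|G\|_F+t_0\big)\tau(Z^\top)\Big].$$

From now on, assume the hypotheses of Theorem 2. For the analysis, extend the sample to an infinite i.i.d. sequence. The counts $\omega_e$ are then Poisson with mean $q_e$, independent over entries and batches. The batches fit in the actual sample except with probability $e^{-|\Omega|/6}\le N^{-3\beta}$.

Put $\varepsilon=10^{-5}$. Since $J\le60\beta\log N$, conditions (i) and (ii) give, for $e$ in the view $k\sim l$,
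$$\gamma_k\le\varepsilon^2q_e,\qquad\alpha_k\alpha_l\log N\le\varepsilon^2q_e.\tag{6}$$

**Lemma 4.** *For fixed $X\in\mathfrak X$, Algorithm 1 satisfies $\mathbb E\|X^+-M\|_F\le\frac12\|X-M\|_F$.*

*Proof.* Put $\Delta=M-X$. Then $\tilde X=M+H$, where $H$ has independent centered coordinates and $\mathbb EH_e^2=\Delta_e^2/q_e$. The matrices $L_k$ and $S_k$ do not depend on the batch.

*Step 1: approximate projections.* The matrix $\Pi_k$ is feasible for $L_k$. Assumption 3 gives $P_k[l,l]\preceq(\kappa n_l/m_k)\Pi_l$, so $P_k$ is feasible for $S_k$. Minimality and the triangle inequality give
$$\|\bar L_kM_{(k)}\|_F\le2\|\Delta_{(k)}\|_F,\qquad\|M_{(k)}\bar S_k\|_F\le2\|\Delta_{(k)}\|_F.\tag{7}$$
Since $L_l^2\preceq L_l$, every matrix $A$ with $n_l$ rows satisfies
$$\|L_lA\|_{2,\infty},\ \|\Pi_lA\|_{2,\infty}\le\sqrt{\alpha_l}\,\|A\|_2.\tag{8}$$

*Step 2: a denoising inequality.* Suppose $|\langle g,z\rangle|\le\xi\varphi(z)$ for all $z$, and let $x'=\operatorname{prox}_\varphi(x+g)$. Comparing objective values at $x'$ and $x$ gives
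$$\|x'-x\|_F^2\le2\xi\varphi(x')-\eta^2\varphi(x')^2+2\xi\varphi(x)+\eta^2\varphi(x)^2\le\big(\xi/\eta+\eta\varphi(x)\big)^2.$$
Proximal maps are nonexpansive. So, for any $F$,
$$\|\operatorname{prox}_\varphi(x+g-F)-x\|_F\le\xi/\eta+\eta\varphi(x)+\|F\|_F.\tag{9}$$

*Step 3: the global part.* Let $x=\bar LM\bar L$. By Assumption 3 and $P_k=P_k\Pi_{\partial k}$, we can write $\sqrt{m_k}P_k=O_k(\Pi\Phi)_{\partial k}^\top$ with $\|O_k\|_2\le1$. Therefore
$$\sqrt{m_k}\,(\bar Lx\bar L)_{(k)}=\big(\bar L_k^2M_{(k)}O_k\big)\big(\bar L^2\Pi\Phi\big)_{\partial k}^\top.$$
The right factors come from one matrix, common to all types. This is where the shared structure is used.

Since $\bar L^2=I-L(2I-L)$, (8) bounds the row norms of $\bar L^2\Pi\Phi$ by $3\sqrt{\kappa\mu R}$. With (7), this gives $\varphi(x)\le6\|\Delta\|_F$.

The noise $g=\bar LH\bar L$ satisfies $\langle g,Z\rangle=\langle H,\bar LZ\bar L\rangle$. By Lemma 2 and (6), we can apply (9) with $\mathbb E\xi\le16\varepsilon\|\Delta\|_F$. Thus
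$$\mathbb E\|\hat x-\bar LM\bar L\|_F\le(16\varepsilon/\eta+6\eta)\|\Delta\|_F.\tag{10}$$

*Step 4: the local parts.* Put
$$x_k=\bar L_kM_{(k)}\bar S_kL_{\partial k},\qquad G_k=H_{(k)}L_{\partial k},\qquad F_k=L_kG_k+\bar L_kH_{(k)}S_kL_{\partial k}.$$
Then $y_k=x_k+G_k-F_k$ and $(C-ML)_{(k)}=\hat x_k-x_k+F_k$.

We have the two factorizations
$$x_k=(\bar L_k\Pi_k)(M_{(k)}\bar S_kL_{\partial k}),\qquad x_kL_{\partial k}=(\bar L_kM_{(k)})(L_{\partial k}^2\bar S_kP_k)^\top.$$
By (8), $\|\bar L_k\Pi_k\|_{2,\infty}\le2\sqrt{\alpha_k}$. Block row $l$ of each of $P_k$ and $S_k$ has spectral norm at most $\sqrt{\kappa n_l/m_k}$. So (8) also gives $\|L_{\partial k}^2\bar S_kP_k\|_{2,\infty}\le2\sqrt{\gamma_k}$. With (7), we obtain $\varphi_k(x_k)\le4\|\Delta_{(k)}\|_F$.

The entries of $H_{(k)}$ are independent. By (6), each of
$$\mathbb E\|L_kG_k\|_F^2,\qquad\mathbb E\|H_{(k)}S_k\|_F^2,\qquad\gamma_k\mathbb E\|H_{(k)}\|_F^2,\qquad\alpha_k\log N\;\mathbb E\|G_k\|_F^2$$
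is at most $\varepsilon^2\|\Delta_{(k)}\|_F^2$. The first two bounds give $\mathbb E(\sum_k\|F_k\|_F^2)^{1/2}\le2\varepsilon\|\Delta\|_F$. The last two, with Lemma 3, give
$$|\langle G_k,Z\rangle|\le\sqrt{2w_k}\,\zeta_k\,\varphi_k(Z),\qquad\mathbb E\zeta_k^2\le9\varepsilon^2\|\Delta_{(k)}\|_F^2.$$

Since $\mathbb EN^{\max_kw_k}\le N^5$, Jensen's inequality gives $\mathbb E\max_kw_k\le5$. By Cauchy–Schwarz, $\mathbb E(\sum_k2w_k\zeta_k^2)^{1/2}\le10\varepsilon\|\Delta\|_F$. Now (9) yields
$$\mathbb E\|C-ML\|_F\le(10\varepsilon/\eta+4\eta+4\varepsilon)\|\Delta\|_F.\tag{11}$$

*Step 5: assembly.* We have the identity $M=\bar LM\bar L+(I-L/2)ML+LM(I-L/2)$. So (10) and (11) give
$$\mathbb E\|X^+-M\|_F\le(36\varepsilon/\eta+14\eta+8\varepsilon)\|\Delta\|_F\le\tfrac12\|\Delta\|_F.\qquad∎$$

### 5.4 Reusing the Sample

Lemma 4 requires an input that is independent of the batch. Randomly shifted rounding restores this independence, as in the derandomization method of Saks and Zhou [15]. The least squares step, which resembles the local iterations of [16], ensures that rounding is needed at only polynomially many scales.

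*A stability inequality.* Put $r(Y)^2=\sum_k\|\bar\Pi_kY_{(k)}\bar P_k\|_F^2$. Let $T_+$ consist of the matrices $\Pi A\Pi+C+C^\top$, where $A\in\mathfrak X$, $C$ vanishes off the views, and $C_{(k)}=\bar\Pi_kC_{(k)}P_k$.

The three summands are orthogonal. In the view $k\sim l$, their entries are at most $\sqrt{\alpha_k\alpha_l}$, $\sqrt{\gamma_k}$ and $\sqrt{\gamma_l}$ times their respective Frobenius norms. Hence $\|P_{T_+}B_e\|_F^2\le2(\alpha_k\alpha_l+\gamma_k+\gamma_l)$, and Lemma 1 applies to $T_+$.

Given $Y\in\mathfrak X$, take $A=Y$ and $C_{(k)}=\bar\Pi_kY_{(k)}P_k$. Let $F=\bar\Pi Y-C$, so that $\|F\|_F=r(Y)$. The difference between $Y$ and this element of $T_+$ is $F\Pi+(F\Pi)^\top+F\bar\Pi$, whose norm is at most $\sqrt2\,r(Y)$. On the event of Lemma 1, it follows that
$$\|Y\|_F\le\rho\big(r(Y)+\|P_\Omega Y\|_F\big)\quad\text{for all }Y\in\mathfrak X.\tag{12}$$

Since $r(M)=0$, we get $\|M\|_F\le\delta_0\le2\rho\|M\|_F$. It remains to show that $\|X-M\|_F\le\delta$ implies $\|X^{(t+1)}-M\|_F\le\delta/2$.

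*An accepted $Y$ is accurate.* We have $\|\bar\Pi_kX_{(k)}\|_2\le\delta$, so $\|\bar\Pi_k\hat\Pi_k\|_2\le\rho^{-2}$. Likewise $\|\hat P_k\bar P_k\|_2\le\rho^{-2}$. Put $A=Y-M$. Then $\bar\Pi_kA_{(k)}\bar P_k$ differs from
$$\bar\Pi_k(I-\hat\Pi_k)\,(Y-M)_{(k)}\,(I-\hat P_k)\bar P_k$$
by at most $2\rho^{-2}\|A_{(k)}\|_F$.

Since $\bar\Pi_kM_{(k)}=0$ and $\hat\Pi_kX_{(k)}(I-\hat P_k)=0$, the contribution of $M$ to this display is $\bar\Pi_k\hat\Pi_k(M-X)_{(k)}(I-\hat P_k)\bar P_k$. Therefore
$$r(A)\le\hat r(Y)+\rho^{-2}(\delta+2\|A\|_F).$$
If $Y$ is accepted, (12) gives $\|A\|_F\le2(\delta+\|A\|_F)/\rho$, and so $\|A\|_F\le\delta/2$.

*Acceptance fails at few scales.* Call a power of two $\delta$ *critical* if some $M_{(k)}$ has a singular value in $[\rho^{-3}\delta,\rho^7\delta]$. The critical scales depend only on $M$. There are at most $N(10\log_2\rho+1)\le N^{6\beta}$ of them.

Let $\delta$ be noncritical. Split $M_{(k)}=M'+M''$ according to the singular values above and below this interval. Then $M'=M_{(k)}(M')^\dagger M_{(k)}$. Both $\|(I-\hat\Pi_k)M_{(k)}\|_2$ and $\|M_{(k)}(I-\hat P_k)\|_2$ are at most $2\rho^2\delta$. Hence
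$$\|(I-\hat\Pi_k)M_{(k)}(I-\hat P_k)\|_2\le\frac{4\rho^4\delta^2}{\rho^7\delta}+\frac\delta{\rho^3}=\frac{5\delta}{\rho^3}.$$
So $\hat r(Y)\le\hat r(M)\le5\sqrt N\delta/\rho^3\le\delta/\rho^2$, and $Y$ is accepted.

*Critical scales.* Fix a critical $\delta$, and let $M^\delta$ be the rounding of $M$ at that scale. It is independent of the sample, and $\|M^\delta-M\|_F\le N\rho^2\delta$. Consider two bad events.

- Some entry of $M$ lies within $\delta$ of the lattice. This has probability at most $N^2\rho^{-2}$.
- The $J$ refinements started from $M^\delta$ end farther than $\delta/2$ from $M$. By Lemma 4 and Markov's inequality, this has probability at most $2^{1-J}N\rho^2\le2N\rho^{-2}$.

Outside these events, every $X$ within $\delta$ of $M$ rounds to $M^\delta$, and the stage halves the error bound. The union of the bad events over all critical scales has probability at most $N^{-3\beta}$.

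Adding the failure probabilities of Lemma 1 and of the batch sizes gives at most $4N^{-3\beta}\le N^{-\beta}$. Induction on $t$ proves Theorem 2. ∎

## A Standard Inequalities

**(A1) Matrix Chernoff [17].** Let $X_i$ be independent positive semidefinite $n\times n$ matrices with $\|X_i\|_2\le b$. If $\sum_i\mathbb EX_i=I$, then $\Pr(\lambda_{\min}(\sum_iX_i)\le\frac12)\le ne^{-1/(8b)}$. For any means, if $b=1$, then
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iX_i\Big)\le\operatorname{tr}\exp\Big((e-1)\sum_i\mathbb EX_i\Big).$$

**(A2) Matrix Freedman [18].** Let $X_s$ be symmetric $n\times n$ martingale differences. Suppose that $\|X_s\|_2\le b$ and $\|\sum_s\mathbb E_{s-1}X_s^2\|_2\le v$ almost surely. Then
$$\Pr\Big(\Big\|\sum_sX_s\Big\|_2\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

**(A3) Little Grothendieck inequality [19].** If $\|\Phi\|_{2,\infty}\le1$, then $\|F\Phi\|_F\le\sqrt{\pi/2}\,\max_{\|x\|_\infty\le1}\|Fx\|$.

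**(A4) Symmetrization and contraction [20].** For independent random functions $f_j$ and independent uniform signs $\epsilon_j$,
$$\mathbb E\sup_y\sum_j(f_j-\mathbb Ef_j)(y)\le2\,\mathbb E\sup_y\sum_j\epsilon_jf_j(y),\qquad\mathbb E\sup_y\sum_j\epsilon_j|f_j(y)|\le\mathbb E\sup_y\sum_j\epsilon_jf_j(y).$$

## B Proof of Lemma 1

Let $\omega_e$ be the multiplicity of $e$ in the whole sample. Apply (A1) on $T$ to the operators $p_e^{-1}P_TB_e\otimes P_TB_e$ of the draws. Except with probability $N^{2-5\beta}\le N^{-3\beta}$,
$$\sum_e\frac{\omega_e}{p_e}X_e^2\ge\tfrac12\|X\|_F^2\quad\text{for all }X\in T.$$
Also $\mathbb E\sum_e\omega_e/p_e\le N^2/2$. So $\max_e\omega_e/p_e\le N^{5\beta}/2$ except with probability $N^{-3\beta}$. Together these give $\|X\|_F^2\le N^{5\beta}\|P_\Omega X\|_F^2$. ∎

## C Proof of Lemma 2

By (A4), we may multiply the coordinates of $H$ by independent signs $\epsilon_{ij}$, at the cost of a factor 2. Condition on $H$. Put $h=D^{-1/2}H$, and let $r_i$ be the norm of its $i$th row. Relabel the indices so that $r_1\le\dots\le r_N$.

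Let $F_{ij}=\epsilon_{ij}h_{ij}$ for $i<j$, and $F_{ij}=0$ otherwise. The columns $f_j$ of $F$ are independent. For $Z\in\mathcal K$, write $D^{1/2}Z'=A\Phi^\top$ with $\|A\|_F\le1$ and $\|\Phi\|_{2,\infty}\le1$. The symmetry of $Z$ and (A3) give
$$\langle\epsilon\circ H,Z\rangle=2\langle F,A\Phi^\top\rangle\le2\sqrt{\pi/2}\,\sup_{\|y\|\le1}\sum_j|\langle f_j,y\rangle|.$$

As in Gittens and Tropp [21], we split this supremum into a mean and a fluctuation. By (A4), the expected fluctuation is at most $2\mathbb E\|\sum_j\epsilon'_jf_j\|\le2\|h\|_F$. For the mean, use Cauchy–Schwarz and $r_j\ge r_i$, omitting zero rows:
$$\sum_j\Big(\sum_{i<j}h_{ij}^2y_i^2\Big)^{1/2}\le\Big(\sum_jr_j^2\Big)^{1/2}\Big(\sum_iy_i^2\sum_{j>i}\frac{h_{ij}^2}{r_j^2}\Big)^{1/2}\le\|h\|_F.$$
The resulting constant is $12\sqrt{\pi/2}<16$. Averaging over $H$ finishes the proof. ∎

## D Proof of Lemma 3

We may assume $t_0>0$. Let $g_i$ be the rows of $G$, which are independent. Put $r_i=\sqrt{\log N}\,\|g_i\|$ and $D_r=\operatorname{diag}(r_i)$. The matrix $D_c^2=\mathbb EH^\top H$ is diagonal, and $\Gamma:=\mathbb EG^\top G=LD_c^2L$ has trace $t_0^2$.

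*Rank one.* For $t>0$, let $w_t$ be the spectral norm of
$$\sum_i\frac{t^2}{t^2+r_i^2}\,(\Gamma+t^2I)^{-1/2}g_ig_i^\top(\Gamma+t^2I)^{-1/2}.$$
Each summand has norm at most $1/\log N$, and the mean of the sum is at most $I$. By (A1), $\mathbb EN^{w_t}\le N^e\le N^3$. Let $w$ be the maximum of $w_t$ over $t\in\{t_0/N,2t_0/N,\dots,t_0\}$. Then $\mathbb EN^w\le N^4$.

For a unit vector $y$, take the least grid point $t\ge\|\Gamma^{1/2}y\|=\|D_cLy\|$. Then $\sum_i\langle g_i,y\rangle^2/(t^2+r_i^2)\le2w$. Cauchy–Schwarz gives $|x^\top Gy|\le\sqrt{2w}\,(t\|x\|+\|D_rx\|)$. Hence, for all $x$ and $y$,
$$|x^\top Gy|\le\sqrt{2w}\,\Big[\|x\|\,\|D_cLy\|+\big(\|D_rx\|+t_0\|x\|/N\big)\|y\|\Big].\tag{13}$$

*General $Z$.* We align two factorizations, by an argument known from operator space theory [22]. Write $ZL=A\Phi^\top$ and $Z=\Psi B^\top$, where
$$\|\Phi\|_{2,\infty},\ \|\Psi\|_{2,\infty}\le1,\qquad\|A\|_F=\tau(ZL),\qquad\|B\|_F=\tau(Z^\top).$$
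Thus $ZL=A\Phi^\top=\Psi(LB)^\top$.

Let $Q$ project onto the range of $\Phi^\top$, and let the columns of $O$ be an orthonormal basis of the range of $QA^\top$. Then $ZL=(AO)(\Phi O)^\top$, and $O$ has $\operatorname{rank}(ZL)$ columns. Replace $(A,\Phi)$ by $(AO,\Phi O)$. Reduce the second factorization in the same way, multiplying $\Psi$ and $B$ on the right. No row norm increases.

Both are now rank factorizations of $ZL$. So $A=\Psi\Theta$ and $\Phi=LB\Theta^{-\top}$ for an invertible $\Theta$. Absorbing the singular vectors of $\Theta$ into the two pairs makes $\Theta$ diagonal. The columns then satisfy
$$\|\psi_s\|\,\|D_cLb_s\|=\|a_s\|\,\|D_c\phi_s\|.$$

Finally, $\langle G,Z\rangle=\langle H,ZL\rangle=\sum_s\psi_s^\top Gb_s$. Summing (13) over $s$ gives
$$|\langle G,Z\rangle|\le\sqrt{2w}\,\Big[\|A\|_F\|D_c\Phi\|_F+\big(\|D_r\Psi\|_F+t_0\|\Psi\|_F/N\big)\|B\|_F\Big].$$
The lemma follows from $\|D_c\Phi\|_F^2\le\mathbb E\|H\|_F^2$, $\|D_r\Psi\|_F^2\le\log N\,\|G\|_F^2$ and $\|\Psi\|_F\le\sqrt N$. ∎

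## E Proof of Proposition 2

*Construction.* Take ten types $\mathsf a_0,\dots,\mathsf a_4,\mathsf b_0,\dots,\mathsf b_4$. The types $\mathsf a_0,\mathsf b_0$ have size 1, the types $\mathsf a_1,\mathsf b_2$ have size $n-1$, and the rest have size $n$. Thus $N=8n$. There are two kinds of views.

- The *inner* views are $\mathsf a_0\mathsf b_1$, $\mathsf a_2\mathsf b_0$, and $\mathsf a_g\mathsf b_g$ for $1\le g\le4$.
- The *cycle* views are $\mathsf a_0\mathsf b_4$, $\mathsf a_3\mathsf b_4$, $\mathsf a_3\mathsf b_0$ and $\mathsf a_0\mathsf b_0$.

The graph is connected and bipartite, with degrees at most 3 and $n\le m_k\le3n$.

Choose unit vectors $u_1,\dots,u_4\in\mathbb R^4$ with
$$\langle u_1,u_4\rangle=\langle u_4,u_3\rangle=\langle u_3,u_2\rangle=\tfrac12,\qquad\langle u_1,u_2\rangle=\pm\tfrac12,$$
and the other inner products zero. Both Gram matrices are diagonally dominant, so such vectors exist. For $g\ge1$, give all entities of $\mathsf a_g$ and $\mathsf b_g$ the factor $u_g$. Give $\mathsf a_0$ the factor $u_1$, and $\mathsf b_0$ the factor $u_2$. The resulting matrices $M^\pm$ differ only in the single entry of $\mathsf a_0\mathsf b_0$. Let $M$ be either one.

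*The parameter $\mu_0$.* The subspace $T$ of [1] is spanned by those $Y$ for which every view has an endpoint $k$ with $\operatorname{rowspan}Y_{(k)}\subseteq\operatorname{rowspan}M_{(k)}$. Here all rows of $M_{(k)}$ are equal. So, for $i$ in such a type, the ratio $Y_{ij}/M_{ij}$ does not depend on $j$.

Consider a rectangle $\{i,i'\}\times\{j,j'\}$ of entries. Either both $i,i'$ or both $j,j'$ lie in such types. The alternating sum of its four ratios therefore vanishes, and by linearity it vanishes for all $Y\in T$.

Every entry lies in $n-2$ rectangles that are otherwise disjoint. For the entry of $\mathsf a_0\mathsf b_0$, these use $i'\in\mathsf a_3$ and $j'\in\mathsf b_4$. Since $\frac12\le|M_{ij}|\le1$ on the views, we get $(n-2)Y_e^2\le12\|Y\|_F^2$ on $T$. Thus $\mu_0=O(1)$.

*The parameter $\mu_1$.* The inner views form four disjoint $n\times n$ blocks of ones. Let $E$ equal $1/n$ on them and zero elsewhere. Then $E\preceq I$ and $\langle E,M\rangle=8n$, which is the trace of the Gram matrix of all the factors. So $E$ is a subgradient.

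Moreover $E_{ij}=(x_i+x_j)M_{ij}/n$, where $x$ is the indicator of $\mathsf b_1\cup\mathsf a_2\cup\mathsf b_3\cup\mathsf a_4$. This is the sum of a rescaling of the $\mathsf a$ side and a rescaling of the $\mathsf b$ side, so $E\in T$. Thus $\mu_1=O(1)$.

*Sampling.* Take $|\Omega_k|=pn_km_k$ with $p$ of order $\log^2N/N$. For a large enough constant, conditions (i)–(iii) of [1, Theorem 1] hold. The entry that distinguishes $M^\pm$ is drawn with probability at most $p$. So every estimator fails on one of them with probability at least $(1-p)/2$.

*Assumption 3.* Each $\Pi_k$ projects onto the constant vectors, so $\mu=1$ suffices. Write $P_k=v_kv_k^\top$, and give $\Phi$ one column $\sqrt{m_k}\,v_k$ for each type, padded with zeros. Each row of $\Phi$ has at most three nonzero entries, each of size at most 2. Thus $\kappa=12$ suffices. ∎

## F Proof of Proposition 3

We adapt the missed-row argument of Candès and Tao [5]. The claim is empty if $n_k=1$, so let $n_k\ge2$.

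In each $U_l$, let each standard basis vector of $\mathbb R^R$ occur in $n_l/(\mu R)$ rows, and let the other rows vanish. Multiply the rows of $U_k$ by independent uniform signs. By Proposition 1(b) with $\Sigma=I/(\mu R)$, Assumption 3 holds with $\kappa=1$.

Let $s$ be the expected number of draws in $M_{(k)}$. This matrix has $n_k/\mu$ nonzero rows. A draw hits the support of a given such row with probability $x=s/(\mu Rn_k|\Omega|)\le1/2$. That support is missed with probability
$$(1-x)^{|\Omega|}\ge e^{-2x|\Omega|}\ge\sqrt{\mu/n_k}.$$
These events are pairwise negatively correlated, since $1-2x\le(1-x)^2$. By Chebyshev's inequality, some row is missed with probability at least $1-\sqrt{\mu/n_k}$.

The sign of a missed row is independent of the observations, so any estimator then errs with probability at least $1/2$. Averaging over the signs gives a fixed $M$ with the stated failure probability. ∎
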